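# The optimal local convergence factor of inexact Anderson-type acceleration with an unknown, non-contractive Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a smooth equation $x=g(x)$ in a Hilbert space, with $A=g'(x^*)-I$ invertible and the residual bounded below by a multiple of the error. Each evaluation of $g$ may be wrong by a fixed fraction $\tau\in(0,1)$ of the residual norm. In infinite dimensions, we determine the best worst-case convergence factor of deterministic methods for the linearized problem when $A$ is known up to orthogonal similarity. It equals the worst factor of exact GMRES for the operators $(I+E)A$ with $\|E\|\le\tau$, and it depends only on $A$ modulo compact operators. Whenever this factor is below one, a single Anderson-type method that knows neither $A$ nor $\tau$ attains it locally for the nonlinear problem. No contractivity, gain, or least-squares conditioning is assumed. For matrices we obtain bounds that are independent of the dimension and allow a bounded number of unknown outlying directions. The method searches for its coefficients, and the constant governing its initial phase is not explicit. Finally, we show that far from the solution a fixed tolerance can raise the cost from three steps to exponentially many in the dimension.

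**Key words.** inexact Anderson acceleration, non-contractive mapping, multi-step convergence, essential pseudospectrum, Green's function

**AMS subject classifications.** 65H10, 65J15, 65F10, 47A10

## 1. Introduction

Anderson acceleration [1] solves $x=g(x)$ by recombining earlier iterates and their residuals $w(x)=g(x)-x$. For affine mappings the untruncated method is essentially GMRES, barring stagnation [23]. It therefore adapts to the spectrum without being told anything about it. Its asymptotic speed is determined by potential theory and is unaffected by finitely many outliers [4, 13].

When $g$ involves an inner solver, one obtains only a vector $\widehat w$ with
$$\|\widehat w-w(x)\|\le\tau\|w(x)\|. \tag{1.1}$$
Toth et al. [21] studied inaccurate evaluations of contractions. Building on Pollock and Rebholz [15], Xue [24] treated non-contractive mappings. He showed that, for well-conditioned least-squares problems, the bound for one inexact step tends to the exact bound as $\tau\to0$. He left convergence over many steps open. This raises three questions. Which fixed tolerances can a given non-contractive mapping bear? How much speed is necessarily lost? Can the remaining speed be attained without spectral information?

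For linear systems, inexact Chebyshev iterations are analyzed in [7], perturbed GMRES in [19], and flexible GMRES in [8]. Recent results on exact Anderson acceleration of contractions are in [10, 16], and lower bounds for exact matrix-vector products are in [6]. The closest work is by Vasin and Gasnikov [22]. For positive definite problems they derive a lower bound under (1.1) from perturbed matrices and the Green's function of a lens. They leave its sharpness open, even for quadratics.

We answer the three questions, in the asymptotic sense, for each individual operator $A$. We call a method *Anderson-type* if every evaluation point lies in $x_0$ plus the span of the residuals already computed.

- The optimal factor is given by the Green's function of an *essential relative pseudospectrum* of $A$. Errors that change arbitrarily between steps are asymptotically no more harmful than one linear perturbation $(I+E)A$ (Theorem 4.3). This statement concerns deterministic methods in infinite dimensions.
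- One parameter-free Anderson-type method attains this factor locally under Assumption 1 below (Corollary 4.2). If a feasible target factor is supplied, the constants are independent of the dimension (Theorem 4.1).
- Locality cannot be dropped, even under the hypotheses of [24] (Theorem 5.1).

The method does not use the least-squares coefficients of [24], for which the conclusion is false (Example 3). It shows what is attainable and is not offered as a practical solver.

Several ingredients are classical: iterations designed by function theory [14], compressions of multiplication operators [18], closed-loop parametrization and the small-gain argument [25], quasicentral approximate units [2], resisting oracles [12], and the search through a dense family of controllers [11]. The main new step is to show that the residuals from *failed* attempts span a space that contains the error. On that space, an optimal scheme exists that has scalar coefficients up to finite-rank corrections.

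Section 2 contains the setting, the algorithm, and preliminaries. Section 3 derives the lower bound from exact methods, and Section 4 analyzes the inexact method. Section 5 gives examples, and Section 6 concludes.

Hilbert spaces are real and are complexified when complex scalars occur. The essential norm $\|\cdot\|_e$ is the distance to the compact operators. A scalar matrix acts on a column of vectors in the usual way.

## 2. Problem settings and preliminaries

**Assumption 1.** *The mapping $g:\mathcal H\to\mathcal H$ has a fixed point $x^*$. There are an invertible operator $A$ and constants $M,\sigma>0$, $L\ge0$ such that, for all $x$,*

1. $\|A\|\le M$ *and* $\|A^{-1}\|\le1/\sigma$;
2. $\|w(x)-A(x-x^*)\|\le L\|x-x^*\|^2$;
3. $\|w(x)\|\ge\sigma\|x-x^*\|$.

Assumption 1 of [24], on the whole space, implies these conditions. The errors in (1.1) may depend on the entire history.

The algorithm keeps a growing *library* of vectors $b_1,b_2,\dots$. A *scheme of length* $m\ge1$ is a family of expressions
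$$H_{ji}=a_{ji}I+\sum_{p,q}a_{jipq}\,b_pb_q^T,\qquad 0\le i<j\le m,$$
and a *probe* is an expression $\sum_pa_pb_p$. All sums are finite and all coefficients are rational. A library vector that has not yet been stored is read as zero. Fix a list of schemes in which each occurs infinitely often, and a list $d_1,d_2,\dots$ of all probes.

**Algorithm 1** (input: $x_0$ and a target factor $\rho\in(0,1)$).

1. Set $x=x_0$, compute its residual $\widehat w$, set $s=1$, and start with an empty library.
2. While $\widehat w\ne0$, repeat steps 3–5.
3. Take the $s$-th scheme, of length $m$. Set $\xi_0=x$ and $\widehat w_0=\widehat w$. For $j=1,\dots,m$, compute the residual $\widehat w_j$ at $\xi_j=x+\sum_{i<j}H_{ji}\widehat w_i$.
4. If $\min_j\|\widehat w_j\|\le\rho^m\|\widehat w\|$, *accept* the cycle: replace $(x,\widehat w)$ by a minimizing pair $(\xi_j,\widehat w_j)$.
5. Otherwise *reject* it. Record $x^{(s)}=x$ and $h_s=\|\widehat w\|$, and append $\widehat w_0/h_s,\dots,\widehat w_m/h_s$ to the library. For all $i,j\le s$, compute the residual at $x^{(i)}+h_id_j$, divide it by $h_i$, and append it. Increase $s$ by one.

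**Remark 2.1.** The algorithm is of Anderson type and commutes with scalings and orthogonal changes of variables. We write $\bar x_k$ for the value of $x$ after $k$ evaluations. Every evaluation is counted.

### 2.1. Preliminaries

**(a) Convergence factors of sets.** For a nonempty compact $\Lambda\subset\mathbb C$, let $\Omega(\Lambda)$ be the component containing $\infty$ of its complement in the Riemann sphere. Let $G$ be the Green's function of $\Omega(\Lambda)$ with pole at $\infty$. Put
$$R(\Lambda)=e^{-G(0)}\ \text{ if }0\in\Omega(\Lambda),\qquad R(\Lambda)=1\ \text{ otherwise}.$$
All sets used below contain a disk. We need two standard facts [17]. First, $R(\Lambda_i)\downarrow R(\Lambda)$ if $\Lambda_i\downarrow\Lambda$. Second, the Bernstein–Walsh inequality gives
$$\max_\Lambda|p|\ge R(\Lambda)^k|p(0)|\qquad(\deg p\le k). \tag{2.1}$$

**(b) Enclosures.** Let $0<t<1$. We call a compact set $\Lambda$ a *$(t,r)$-enclosure* for $A$ if it has three properties:

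- it is symmetric about the real axis;
- it contains a disk $|z-\lambda|\le t|\lambda|$ with $\lambda\neq0$;
- for each $z\notin\Lambda$, the inequality
$$\|(A-z)v\|\ge t\|Av\| \tag{2.2}$$
holds on a closed subspace of codimension at most $r$, which may depend on $z$.

Suppose that $\mathcal H$ is infinite-dimensional. Write $|X|=(X^*X)^{1/2}$ and define
$$\mu(z)=\min\operatorname{spec}_{\rm ess}|I-zA^{-1}|,\qquad \Lambda_\tau=\{z:\mu(z)\le\tau\}.$$
We call $\Lambda_\tau$ the *essential relative pseudospectrum*. It is compact and symmetric, and it is unchanged by compact perturbations that keep $A$ invertible.

At a boundary point $\lambda$ of the essential spectrum of $A$ there is a weakly null sequence of approximate unit eigenvectors [5, Chapter XI]. This sequence gives $\mu(z)\le|z-\lambda|/|\lambda|$, so $\Lambda_\tau$ contains the disk $|z-\lambda|\le\tau|\lambda|$.

*For $t<t'$, the set $\Lambda_{t'}$ is a $(t,r)$-enclosure for some finite $r$.* Indeed, if $\mu(z)\ge t'$, then the spectral subspace of $|I-zA^{-1}|$ for $[0,(t+t')/2]$ is finite-dimensional. For $Av$ orthogonal to this subspace, (2.2) holds in a neighborhood of $z$. Finitely many such neighborhoods cover $\{\mu\ge t',\,|z|\le2M\}$. For $|z|\ge2M$, (2.2) holds for all $v$.

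**(c) Scalar coefficients.** Let $\Lambda$ be symmetric, $\Omega=\Omega(\Lambda)$, and $R(\Lambda)<\rho_1<1$. *For every large $m$ there are a real strictly lower triangular matrix $N$ of order $m+1$ and a vector $c\in\mathbb R^{m+1}$ such that*
$$\|c\|>\rho_1^{-m} \tag{2.3}$$
*and the following holds. If $F$ is operator-valued and analytic on $\Omega$, with $\|F\|\le1$ and $F(z)=\sum_{i\ge0}F_iz^{-i-1}$ near $\infty$, then*
$$\Big\|\sum_iN^{i+1}\otimes F_i\Big\|\le1,\qquad \Big\|\sum_iN^ic\otimes F_i\Big\|\le1. \tag{2.4}$$

To prove this, let $\mathcal B$ be the Hilbert space of analytic functions on $\Omega$ that vanish at $\infty$ and are square integrable for normalized spherical area. Let $\mathcal B_j$ be the closed subspace of functions that are $O(z^{-j-1})$. Negative powers of $z-\lambda$, with $\lambda$ interior to $\Lambda$, show that $\mathcal B_j\ominus\mathcal B_{j+1}$ has dimension one. Choose its unit vector $\varphi_j$ with positive leading coefficient. By symmetry, $\varphi_j$ has real Laurent coefficients.

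The classes of $\varphi_0,\dots,\varphi_m$ form an orthonormal basis of $\mathcal B/\mathcal B_{m+1}$, which is a space of truncated Laurent series. In this basis, let $N$ represent formal multiplication by $1/z$, and let $c$ represent $1/z$.

Multiplication by $F$ is a contraction on the vector-valued version of $\mathcal B$, and it preserves the vector-valued version of $\mathcal B_{m+1}$. The map $y\mapsto F(\cdot)y$ is also a contraction, since the measure has mass at most one. Passing to the quotient gives (2.4).

For (2.3), take a closed $\eta$-neighborhood $\Lambda'$ of $\Lambda$ with $R(\Lambda')<\rho_1$. Put $f=\sum_jc_j\varphi_j$. The function $1-zf(z)$ equals one at the origin and vanishes to order at least $m+1$ at $\infty$. Point evaluations on $\partial\Omega(\Lambda')$ are uniformly bounded on $\mathcal B$. Apply the maximum principle to $\log|1-zf|$ plus $m+1$ times the Green's function of $\Omega(\Lambda')$. This gives
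$$1\le R(\Lambda')^{m+1}(1+C\|c\|)$$
with $C$ independent of $m$, and (2.3) follows.

**(d) Blending two operators.** The following construction goes back to [2]. *Given finitely many bounded operators on a separable Hilbert space $\mathcal D$, there are finite-rank operators $0\le P_\ell\le I$ whose commutators with them tend to zero in norm. Moreover, for block matrices $X_0,X_1$ of equal shape with entries among the given operators,*
$$\limsup_\ell\|X_0(I-P_\ell)+X_1P_\ell\|\le\max\{\|X_0\|_e,\|X_1\|\}. \tag{2.5}$$

In finite dimensions take $P_\ell=I$. Otherwise choose increasing finite-dimensional spaces $\mathcal D_i$ with dense union, such that the given operators and their adjoints map $\mathcal D_i$ into $\mathcal D_{i+1}$. The operators are then block tridiagonal.

Let $\Theta$ act as a scalar on each block. It equals zero on the first $\ell$ blocks, increases linearly to $\pi/2$ over the next $\ell$, and stays there. Put $P_\ell=\cos^2\Theta$. The commutators of $\sin\Theta$ and $\cos\Theta$ with the given operators are $O(1/\ell)$. Hence the matrix in (2.5) is
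$$\sin\Theta\,X_0\sin\Theta+\cos\Theta\,X_1\cos\Theta+O(1/\ell).$$
Since $v\mapsto(\sin\Theta\,v,\cos\Theta\,v)$ is an isometry, the sum of the first two terms has norm at most $\max\{\|X_0|_{\mathcal D_\ell^\perp}\|,\|X_1\|\}$. The first entry of this maximum tends to $\|X_0\|_e$.

## 3. Exact acceleration of perturbed problems

In this section $\mathcal H$ is infinite-dimensional, $A$ is bounded and invertible, and $0<\tau<1$. The worst residual of $k$ exact GMRES steps on a relative perturbation of $A$ is
$$\gamma_k=\sup_{\|E\|\le\tau}\ \sup_{\|v\|=1}\ \min_{\deg p\le k,\ p(0)=1}\|p((I+E)A)v\|,$$
where $E$, $v$, and $p$ are real.

We compare it with the best guarantee of an inexact method,
$$e_k=\inf_{\text{methods}}\ \sup\ \frac{\|w(x_{\rm out})\|}{\|w(x_0)\|}.$$
The infimum is over all deterministic methods that use $k$ evaluations at arbitrary points. They may know $A$ and $\tau$. The supremum is over $w(x)=UAU^T(x-x^*)$ with $U$ orthogonal and $x^*\ne x_0$, and over all errors satisfying (1.1).

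### 3.1. Placing eigenvalues

Let $z_0,\dots,z_k$ be Fekete points of $\Lambda_\tau$. They are distinct, and their Lagrange polynomials are bounded by one on $\Lambda_\tau$. By (2.1),
$$\Big(\frac1{k+1}\sum_l|p(z_l)|^2\Big)^{1/2}\ge\frac{R(\Lambda_\tau)^k}{k+1}\qquad(\deg p\le k,\ p(0)=1). \tag{3.1}$$

For each $l$, Weyl's criterion gives a weakly null complex sequence $v^l_\nu$ with $\|Av^l_\nu\|=1$ and $\|(z_l-A)v^l_\nu\|\le\tau+o(1)$. Let $X$ range over $I$, $A$, and $z_l-A$. Pass to a subsequence along which the norms of $Xv^l_\nu$, and their inner products with their complex conjugates, converge.

Replace $v^l_\nu$ by $(v^l_\nu+\mathrm i\,v^l_{\nu'})/\sqrt2$ with $\nu'$ sufficiently large. The norms keep their limits, and the inner products with the conjugates now tend to zero. Thus the real and imaginary parts of each $Xv^l_\nu$ are asymptotically orthogonal and of equal length. By spacing the indices, we also make the parts belonging to different $l$ asymptotically orthogonal.

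Define a real operator $E_\nu$ by the real and imaginary parts of the equations
$$E_\nu Av^l_\nu=(z_l-A)v^l_\nu,$$
and let it vanish on the orthogonal complement. The orthogonality relations give $\|E_\nu\|\le\tau+o(1)$. After multiplication by a factor tending to one, $\|E_\nu\|\le\tau$. Then $T_\nu=(I+E_\nu)A$ satisfies $T_\nu v^l_\nu=z_lv^l_\nu+o(1)$.

Let $v_\nu$ be the unit vector in the direction of $\sum_l\operatorname{Re}v^l_\nu/\|\operatorname{Re}v^l_\nu\|$. For real polynomials $p$ of degree at most $k$,
$$\|p(T_\nu)v_\nu\|^2\to\frac1{k+1}\sum_l|p(z_l)|^2.$$
The limiting quadratic form is positive definite, so the minima over $p(0)=1$ converge. With (3.1), this gives $\gamma_k\ge R(\Lambda_\tau)^k/(k+1)$.

### 3.2. Arbitrary evaluation points

Fix $T=(I+E)A$ with $\|E\|\le\tau$, a unit vector $v$, and a method. We may take $x_0=0$. We construct $U$ as the method runs, following [12], and set $x^*=-UT^{-1}v$. The answer $U(v+TU^Tx)$ at a point $x$ then satisfies (1.1).

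Let $\mathcal K=\operatorname{span}\{v,\dots,T^kv\}$. The space
$$\mathcal N=\{y:T^iy\perp\mathcal K\text{ for }0\le i\le k+1\}$$
has finite codimension. Put
$$\mathcal S_j=\operatorname{span}\{v,\dots,T^{j-1}v\}+\mathcal N+T\mathcal N+\dots+T^j\mathcal N.$$

We maintain an isometry $W$ between finite-dimensional subspaces, with range in $\mathcal S_j$ after $j$ evaluations. When a point $x$ is proposed, extend $W$ to $x$ by sending any new direction to a unit vector of $\mathcal N$ orthogonal to the current range. Then $y=v+TWx$ lies in $\mathcal S_{j+1}$. Extend $W$ so that its range contains $y$, and answer $W^{-1}y$.

Extend $W$ to the output point in the same way, and then to an orthogonal operator $U^T$. Since $Wx_{\rm out}\in\mathcal S_k$, the vector $v+TWx_{\rm out}$ equals $p(T)v$ plus a vector orthogonal to $\mathcal K$, where $\deg p\le k$ and $p(0)=1$. Therefore
$$\|w(x_{\rm out})\|\ge\frac{\|p(T)v\|}{1+\tau},\qquad \|w(x_0)\|\le\frac1{1-\tau}.$$
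We have proved the following.

**Theorem 3.1.** *Let $A$ be bounded and invertible on an infinite-dimensional Hilbert space, and let $0<\tau<1$. For every $k$,*
$$\frac{1+\tau}{1-\tau}\,e_k\ \ge\ \gamma_k\ \ge\ \frac{R(\Lambda_\tau)^k}{k+1}.$$

## 4. Inexact acceleration

Fix $M,\sigma,L,r$, numbers $0\le\tau<t<1$, a set $\Lambda$, and $R(\Lambda)<\rho_1<\rho_0<1$. Consider all problems, in all dimensions, that satisfy Assumption 1 and for which $\Lambda$ is a $(t,r)$-enclosure. We show that, near the solution, Algorithm 1 with $\rho\ge\rho_0$ rejects a uniformly bounded number of cycles. Put $\theta=\tau/t$ and $\Omega=\Omega(\Lambda)$.

### 4.1. A scheme that withstands all errors

Let $B$ and $D$ be bounded invertible operators on a separable Hilbert space $\mathcal D$. Assume that $z-B$ is invertible modulo compact operators for all finite $z\in\Omega$, and that
$$\|DB^{-1}\|\le t,\qquad \|D(z-B)^{-1}\|_e\le1, \tag{4.1}$$
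where the last inverse is taken modulo compact operators.

*We claim that there is a constant $C_0$ with the following property. For every large $m$ there are a vector $c$ satisfying (2.3) and a strictly lower triangular operator matrix $K$, with entries of the form scalar plus finite rank, such that*
$$V=cu+K(BV+\Xi),\quad\|\Xi\|\le\theta\|DV\|\quad\Longrightarrow\quad\|V\|\le C_0\|u\|. \tag{4.2}$$
Here $u\in\mathcal D$, $V,\Xi\in\mathcal D^{m+1}$, and $B,D$ act componentwise.

The formulas $Q=(I-KB)^{-1}K$ and $K=(I+QB)^{-1}Q$ are mutually inverse on strictly lower triangular operator matrices. In terms of $Q$, the equation in (4.2) reads
$$DV=DQ\,\Xi+D(I+QB)c\,u. \tag{4.3}$$
Take $N$ and $c$ from Section 2.1(c). We blend two choices of $Q$.

The first is $Q_0=\sum_iN^{i+1}\otimes B^i$, which corresponds to $K=N$. Apply (2.4) to $D(z-B)^{-1}$ in a faithful representation of the Calkin algebra. Its Laurent coefficients are the classes of $DB^i$, so
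$$\|DQ_0\|_e\le1,\qquad\|D(I+Q_0B)c\|_e\le1.$$

For the second, let $\lambda$ be the center of the disk in the definition of an enclosure, and put $Z=\sum_i\operatorname{Re}(\lambda^{i+1})N^{i+1}$. Apply (2.4) to $t\lambda/(z-\lambda)$ and take real parts. This gives $\|Z\|\le1/t$ and $\|(I+Z)c\|\le1/(t|\lambda|)$. Hence $Q_1=Z\otimes B^{-1}$ satisfies
$$\|DQ_1\|\le1,\qquad\|D(I+Q_1B)c\|\le\frac{\|D\|}{t|\lambda|}.$$

Apply Section 2.1(d) to $B$ and the entries of the four block matrices just estimated, and set
$$Q=Q_0(I-P_\ell)+Q_1P_\ell.$$
Since $P_\ell$ asymptotically commutes with $B$,
$$D(I+QB)c=D(I+Q_0B)c\,(I-P_\ell)+D(I+Q_1B)c\,P_\ell+o(1).$$
For large $\ell$, (2.5) therefore gives
$$\theta\|DQ\|<\frac{1+\theta}2,\qquad\|D(I+QB)c\|<C_1:=2+\frac{\|D\|}{t|\lambda|}. \tag{4.4}$$
By (4.3), the implication (4.2) holds with $C_0=2C_1\|D^{-1}\|/(1-\theta)$, which does not depend on $m$.

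The matrix $K$ is a polynomial in $Q$ and $B$, and $Q-Q_0$ has finite rank. Thus $K-N$ has finite rank, and the claim follows. The inequalities (2.3) and (4.4) are strict, so the claim survives small perturbations of $c$ and of the strictly lower triangular entries of $K$.

### 4.2. The space spanned by rejected cycles

Suppose that the number of rejections is not uniformly bounded near the solution. Then for each $\nu$ there is a run on one of our problems, with target in $[\rho_0,1)$ and $\|x_0-x^*\|\le1/\nu$, that has at least $\nu$ rejections. We pass to a limiting run in which the problem is linear and rejections never cease.

The computed residual at $x$ never increases. So, for fixed $s$, the scale $h_s$ tends to zero as $\nu\to\infty$. Assumption 1 also gives
$$\|u_s\|\le\frac1{(1-\tau)\sigma},\qquad u_s:=\frac{x^{(s)}-x^*}{h_s}.$$
The positions at which vectors enter the library depend only on the two fixed lists. Each library vector is the normalized residual at a point whose normalized error is a fixed polynomial expression in some $u_s$, earlier library vectors, and their inner products. By induction, each of these normalized quantities is bounded uniformly in $\nu$. The normalized quadratic remainders therefore tend to zero.

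Now form the ultraproduct of the Hilbert spaces along a free ultrafilter [9]. Its elements are bounded sequences, with the limit of the inner products as inner product, modulo sequences of norm zero. Keep the names $A$, $u_s$, and $b_p$ for the induced objects.

We still have $\sigma\|v\|\le\|Av\|\le M\|v\|$. For $z\notin\Lambda$, inequality (2.2) still holds on a subspace of codimension at most $r$. To see this, take the limits of orthonormal bases of the exceptional spaces. A vector orthogonal to these limits has a representative whose terms are orthogonal to the exceptional spaces.

Every normalized evaluation in a rejected cycle or probe becomes a pair $(v,y)$ with
$$\|y-Av\|\le\tau\|Av\|. \tag{4.5}$$
In particular, the $s$-th rejected cycle gives pairs $(v_j,y_j)$ with
$$v_j=u_s+\sum_{i<j}H_{ji}y_i,\qquad\|y_j\|\ge\rho_0^m\qquad(0\le j\le m). \tag{4.6}$$

Let $\mathcal D$ be the closed span of all $b_p$. It is separable and contains all these vectors $y$. Let $\Pi$ be the orthogonal projector onto $\mathcal D$, and let $\Pi^\perp=I-\Pi$. The space $\mathcal D$ need not be invariant under $A$, but the probes supply a substitute. For every $s$ they give (4.5), with $y\in\mathcal D$, on a dense subset of $u_s+\mathcal D$. By continuity and homogeneity,
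$$\|\Pi^\perp Av\|\le\tau\|Av\|\qquad(v\in\mathcal D+\mathbb Ru_s). \tag{4.7}$$

Define $B=\Pi A|_{\mathcal D}$, and define a positive operator $D$ on $\mathcal D$ by
$$\|Dv\|^2=t^2\|Av\|^2-\|\Pi^\perp Av\|^2.$$
By (4.7), this form is at least $(t^2-\tau^2)\sigma^2\|v\|^2$. So $D$ exists and is invertible. Also $\|Dv\|\le t\|Bv\|$, because $t<1$.

Let $z\in\Omega$ be finite, and let $(v_i)$ be weakly null in the complexification of $\mathcal D$. Its components in the finite-dimensional exceptional space tend to zero. Hence (2.2) gives
$$\|(z-B)v_i\|^2=\|(z-A)v_i\|^2-\|\Pi^\perp Av_i\|^2\ge\|Dv_i\|^2-o(1). \tag{4.8}$$
Thus $z-B$ has closed range and finite-dimensional kernel. The semi-Fredholm index is locally constant [5, Chapter XI], and it vanishes for large $z$. Since $\Omega\setminus\{\infty\}$ is connected, $z-B$ is Fredholm of index zero throughout this set.

Now $0\in\Omega$, and $B$ is injective by (4.7). Therefore $B$ is invertible. Applying (4.8) to the images of weakly null unit sequences under a parametrix of $z-B$ gives the second bound in (4.1). All hypotheses of Section 4.1 hold.

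Two more facts are needed. First, $u_s\in\mathcal D$ for every $s$. Indeed, $v=u_s-B^{-1}\Pi Au_s$ satisfies $\Pi Av=0$, so (4.7) forces $v=0$. Second, if $v,y\in\mathcal D$ satisfy (4.5), then
$$\|y-Bv\|^2\le\tau^2\|Av\|^2-\|\Pi^\perp Av\|^2\le\theta^2\|Dv\|^2. \tag{4.9}$$

### 4.3. Linear convergence

Choose $m$ so large that Section 4.1 applies and
$$\frac{2MC_0}{(1-\tau)\sigma}\,\rho_1^m<\rho_0^m.$$
Take the corresponding $c$ and $K$. Rational combinations of the operators $b_pb_q^T$ are norm dense among the finite-rank operators on $\mathcal D$. After a small perturbation, the $c_j$ are therefore nonzero rationals and $H_{ji}=(c_i/c_j)K_{ji}$ is a scheme.

This scheme occurs at some position $s$ by which all its library vectors have been stored. Consider its rejected cycle (4.6). All the $v_j$ lie in $\mathcal D$. Put
$$V=(c_jv_j)_j,\qquad\Xi=(c_j(y_j-Bv_j))_j.$$
By (4.6) and (4.9), these satisfy the hypotheses of (4.2) with $u=u_s$. Hence
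$$\min_j\|y_j\|\le2M\min_j\|v_j\|\le\frac{2M\|V\|}{\|c\|}<\rho_0^m,$$
which contradicts (4.6).

Consequently there are $\delta>0$ and $S$ such that every run with $\|x_0-x^*\|\le\delta$ has at most $S$ rejections. Such a run uses only the first $S+1$ schemes. At any time, all but a bounded number $k_0$ of its evaluations belong to completed accepted cycles. Each accepted cycle of length $m$ reduces the computed residual by $\rho^m$. Converting to true residuals by (1.1) proves the following theorem.

**Theorem 4.1.** *Let $0\le\tau<t<1$ and $R(\Lambda)<\rho_0<1$. There are $\delta>0$ and $k_0$, depending only on $M,\sigma,L,\tau,t,r,\Lambda,\rho_0$, with the following property. Suppose that $g$ satisfies Assumption 1, that $\Lambda$ is a $(t,r)$-enclosure for $A$, and that $\|x_0-x^*\|\le\delta$. Then Algorithm 1, with any target $\rho\in[\rho_0,1)$ and any errors satisfying (1.1), spends at most $k_0$ evaluations outside completed accepted cycles, and*
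$$\|w(\bar x_k)\|\le\frac{1+\tau}{1-\tau}\,\rho^{\,k-k_0}\|w(x_0)\|.$$
*If $g$ is affine, then by scaling $x_0$ may be arbitrary.*

### 4.4. Removing the target

Define **Algorithm 2** by stages $q=2,3,\dots$. In stage $q$, run Algorithm 1 with the targets $1/q,2/q,\dots,(q-1)/q$ in turn. Each run starts from the current pair $(x,\widehat w)$, with $s=1$ and an empty library. Abandon a run once it has spent $q$ evaluations outside completed accepted cycles. End the stage after $q^3$ evaluations, or when all runs have been abandoned.

The computed residual at $x$ is still nonincreasing. By Assumption 1, $x$ stays within distance $\delta$ of $x^*$ if $x_0$ is close enough. For large $q$, the first target that is at least $\rho_0$ is then never abandoned. The stage lasts $q^3$ evaluations, of which at most $q^2$ lie outside completed accepted cycles. It reduces the computed residual at least by the factor $(\rho_0+1/q)^{q^3-q^2}$.

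Hence $\bar x_k\to x^*$. Since $q^3=o(\sum_{i<q}i^3)$, the root convergence factor is at most $\rho_0$. The iterates eventually enter every neighborhood of $x^*$, so the same argument applies to every $\rho_0\in(R(\Lambda),1)$.

**Corollary 4.2.** *Let Assumption 1 and (1.1) hold. Suppose that $A$ has a $(t,r)$-enclosure with $t>\tau$ and factor below one. If $x_0$ is sufficiently close to $x^*$, then Algorithm 2, whose only input is $x_0$, satisfies*
$$\limsup_k\|w(\bar x_k)\|^{1/k}\le R(\Lambda)$$
*for every such enclosure $\Lambda$.*

In infinite dimensions, apply these results to the enclosures $\Lambda_{t'}$ of Section 2.1(b), with $\tau<t<t'$ and $t'\downarrow\tau$. Their factors decrease to $R(\Lambda_\tau)$. They are enclosures for all $UAU^T$ with the same $r$, so Theorem 4.1 gives $\limsup e_k^{1/k}\le R(\Lambda_\tau)$. If $R(\Lambda_\tau)=1$, this bound follows from $e_k\le1$. Together with Theorem 3.1, we obtain the main result.

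**Theorem 4.3.** *Let $A$ be bounded and invertible on an infinite-dimensional Hilbert space, and let $0<\tau<1$. Then*
$$\lim_{k\to\infty}e_k^{1/k}=\lim_{k\to\infty}\gamma_k^{1/k}=R(\Lambda_\tau).$$
*If this number is below one, then Algorithm 2 converges locally with at most this factor for every $g$ satisfying Assumption 1 with this $A$, and for all errors satisfying (1.1).*

**Remark 4.4.** The factor is below one exactly when $\Lambda_\tau$ does not separate $0$ from $\infty$. Linear convergence can thus be guaranteed exactly for
$$\tau<\tau^*(A):=\sup_\Gamma\ \min_{z\in\Gamma}\mu(z),$$
where $\Gamma$ ranges over paths from $0$ to $\infty$. The constants $k_0$ and $\delta$ come from a compactness argument, and we have no explicit estimates for them.

## 5. Examples

**Example 1 (indefinite problems).** Let $A$ be invertible and equal to a self-adjoint operator plus a compact one. Then
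$$\Lambda_\tau=\bigcup_{\lambda\in\operatorname{spec}_{\rm ess}A}\{z:|z-\lambda|\le\tau|\lambda|\}.$$
This set misses the imaginary axis. Hence every $\tau<1$ permits local linear convergence, however ill-conditioned or indefinite $A$ is. If $g'(x^*)$ is compact, the set is a single disk and the optimal factor is $\tau$. If the essential spectrum is a positive interval, it is the region in which [22] inscribes a lens. The full region gives the exact factor.

**Example 2 (non-normality).** Let $g'(x^*)$ be an infinite direct sum of blocks $\begin{pmatrix}0&a\\0&0\end{pmatrix}$ with $a>2$. Exact GMRES needs two steps. Here
$$\mu(z)=\sqrt{|1+z|^2+a^2|z|^2/4}-a|z|/2.$$
On each circle about the origin, $\mu$ is largest on the positive axis. There, $\mu(z)>\tau$ is equivalent to $(1+z)^2-\tau^2>\tau az$. Requiring this for all $z>0$ gives $\tau^*=4a/(a^2+4)$. At or above this tolerance, no deterministic method has a linear convergence guarantee in the sense of Section 3.

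**Example 3 (least-squares coefficients).** Let $J$ be the rotation of the plane by $\pi/2$, and let $w(x)=(J+\tau I)x$. The answer $\widehat w=Jx$ satisfies (1.1). Run the inexact algorithm of [24] without damping, with any finite depth $m$, from $x_0\ne0$.

Its first step gives $x_1=(I+J)x_0$. Since $\widehat w_1-\widehat w_0\perp\widehat w_0$, the least-squares problem puts total weight one on $x_0$. The algorithm therefore repeats $x_1$ until $x_0$ leaves the window, and then the pattern recurs. The iterates grow by $\sqrt2$ every $m+1$ steps. In contrast, every disk $|z+1|\le t$ is a $(t,2)$-enclosure, so Corollary 4.2 gives a factor of at most $\tau$.

**Example 4 (distant starting points).** This construction uses a hidden direction, as in lower bounds for noisy optimization [20]. Put $\eta=\tau/20$. Let $\phi(x)=1+\chi(\|x\|-2)$, where $\chi(s)$ equals $0$ for $s\le0$, $s^2/2$ on $[0,1]$, and $s-1/2$ for $s\ge1$. Both $\phi$ and $\nabla\phi$ are 1-Lipschitz, and $\phi(x)\ge\max\{1,2\|x\|/5\}$.

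Fix a unit vector $e\in\mathbb R^n$. For a unit vector $f\perp e$, let $S_f$ be the reflection that exchanges $e$ and $f$. Write $x=\xi+\beta f$ with $\xi\perp f$, and define
$$w(x)=-\eta S_f\xi+\big(\phi(\xi)-\eta^2e^T\xi-\beta\big)e.$$
The two terms are orthogonal, the only zero is $x^*=f$, and $w(0)=e$.

Every average of Jacobians of $w$ has the form $(\xi,\beta)\mapsto-\eta S_f\xi+(p^T\xi-\beta)e$ with $\|p\|\le1+\eta^2$. Its norm is at most $2$, and its inverse has norm at most $4/\eta$. So Assumption 1 of [24] holds with $\kappa_g=3$, $L_g=1$, and $\sigma_g=\tau/80$.

First take exact evaluations. For $x=\alpha e+\beta f$ with $|\alpha|\le2$, the residual is affine, with coordinates $(1-\eta^2\alpha-\beta,\,-\eta\alpha)$. Undamped Anderson acceleration from $x_0=0$ gives
$$x_1=(1,0),\qquad x_2=\frac{(2,-\eta)}{1+\eta^2}.$$
These three points are affinely independent and lie in the affine region. With depth at least two, the next least-squares residual vanishes, and $x_3=x^*$.

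Now allow errors. If $|f^Tx|\le\eta\|x\|$, then
$$\|w(x)-\phi(x)e\|\le4\eta\|x\|\le\tau\phi(x)/2.$$
In this case $\|w(x)\|>\phi(x)/2\ge1/2$, and the answer $\phi(x)e$ satisfies (1.1). Give this answer whenever $|f^Tx|\le\eta\|x\|$, and the exact residual otherwise.

Draw $f$ uniformly from the unit sphere of $e^\perp$. For fixed $x$, the condition $|f^Tx|\le\eta\|x\|$ fails with probability at most $2\exp(-(n-1)\eta^2/2)$ [3]. Fix the random choices of a method. The $k$ evaluation points and the output that it produces from the answers $\phi(x)e$ do not depend on $f$. If all of them satisfy the condition, the actual run produces the same points and fails to halve the residual. A union bound and averaging give the following.

**Theorem 5.1.** *For every $\tau\in(0,1)$ and $n\ge3$ there is a family of mappings on $\mathbb R^n$, satisfying Assumption 1 of [24] with $\kappa_g=3$, $L_g=1$, and $\sigma_g=\tau/80$, that has the following properties.*

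1. *Exact undamped Anderson acceleration of depth at least two solves each member in three steps from $x_0=0$.*
2. *For every method, deterministic or randomized, that uses $k$ evaluations, there are a member and errors satisfying (1.1) for which it halves the initial residual with probability at most $2(k+1)\exp(-(n-1)\tau^2/800)$.*

For these mappings $A+\eta I$ has rank at most two. Near the solution, Theorem 4.1 therefore gives any factor above $\tau$, uniformly in $n$. The exponential cost comes from the nonlinearity.

## 6. Conclusion

Near a regular fixed point in infinite dimensions, relative evaluation errors of size $\tau$ have the same worst-case asymptotic cost as a relative perturbation of size $\tau$ in the residual Jacobian. This holds without contractivity or normality, and the optimal factor can be reached without knowing the Jacobian or the tolerance. Far from the solution, exact and inexact evaluation can differ exponentially in cost.

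The main remaining problem is to attain the optimal factor with a practical rule for the coefficients and an explicit, moderate bound on the initial phase.
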